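# THE NUMBER OF CONSTRAINTS IN A NONLINEAR PROGRAM

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A linear program asks for the maximum of a linear function over a polytope $P$, given by $N$ inequalities $\ell_i(x)\ge 0$. Kuhn and Tucker [10] showed that Lagrange multipliers persist for differentiable constraints $f_1,\dots,f_m$ subject to a constraint qualification. For concave functions the saddle value of the Lagrangian persists as well. One may ask what this wider class of constraints does for the original problem. *Can $P$ itself be written with fewer constraints, the multipliers being kept?* Without multipliers there is no question, since the single inequality $-\operatorname{dist}(x,P)^2\ge0$ describes $P$.

This paper finds (in section 3) the least number of differentiable, not necessarily concave, constraints that describe $P$ and give a saddle value for every concave differentiable objective. It is exactly the number of pools in a group testing problem on the facets. For simple polytopes of a fixed dimension $d\ge4$, its largest value has order $\log N$.

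Auxiliary variables are admitted next (in section 4). Call a program *regular* if the Kuhn–Tucker conditions are necessary and sufficient for every linear function of all its variables. A program is regular, for instance, if its constraint set is convex and the constraint qualification holds. Yannakakis [17] showed that the least size $\operatorname{xc}(P)$ of a linear program projecting onto $P$ is the least number of rows of $B$ in a nonnegative factorization $AB$ of the slack matrix. For regular programs one must count instead the *zeros in a column* of $B$. This determines the least number of constraints within a factor logarithmic in the number of vertices. The saving can be exponential, even for polytopes with 0/1 vertices.

The principal result (in section 5) is that no such saving makes the matching or traveling salesman problem small. *Every regular program projecting onto the perfect matching polytope or the traveling salesman polytope on $n$ nodes has a point at which $2^{\Omega(n)}$ constraints are active.* Neither the number of variables nor the form of the differentiable functions is restricted. For matchings, concave constraints save nothing at all (section 6). The effect of weakening regularity is examined last (in section 7).

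For linear programs, superpolynomial bounds on the total number of constraints are due to Fiorini et al. [5] for the traveling salesman, and the bounds $2^{\Omega(n)}$ for both polytopes to Rothvoss [14]. His theorem is used here, and is strengthened even in the linear case: every polytope projecting onto the perfect matching polytope has a single vertex on exponentially many facets. Kaibel and Walter [8] bounded the total number of facets of simple extensions. The obvious approach to a nonlinear program is to linearize it at one point, which describes the cone of $P$ at a vertex. That gives superpolynomial bounds for several hard problems [16]. It fails for matchings, because Ventura and Eisenbrand [15] described each such cone by $O(n^3)$ inequalities.

Descriptions by few polynomials, without regard to multipliers, are studied in [7] and [2]. Lasserre [11] treats the Kuhn–Tucker conditions for convex sets with nonconcave constraints. Lifts over a prescribed cone are characterized in [6]. Semidefinite programs are in general not regular in the present sense, and nothing is claimed about them.

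NOTATION. The polytope $P$ has dimension $d\ge1$, and its affine hull is identified with $\mathbb R^d$. Its vertices form the set $V$, and $\ell_1,\dots,\ell_N$ are affine functions defining its facets. By Farkas' lemma and the boundedness of $P$, every affine function nonnegative on $P$ is a nonnegative combination of the $\ell_i$. The *slack matrix* is $S=[\ell_i(v)]$, with one column for each $v\in V$. Vector inequalities hold componentwise.

## 2. Regular formulations and saddle formulations

A *formulation* of $P$ consists of a differentiable mapping $F=(f_1,\dots,f_m)$ of some $\mathbb R^D$ into $\mathbb R^m$, and an affine mapping $\pi$ that carries the constraint set
$$Q=\{y: F(y)\ge0\}$$
onto $P$. Linear equations are not counted, since they can be eliminated. The formulation is *direct* if $\pi$ is the identity.

The constraint $f_h$ is *active* at $y\in Q$ if $f_h(y)=0$. Its *tangent function* there is
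$$f_h^y(z)=\nabla f_h(y)\cdot(z-y).$$
The *constraint qualification* requires, at each $y\in Q$, that every direction $w$ with $\nabla f_h(y)\cdot w\ge0$ for all active $h$ be tangent to a differentiable arc in $Q$ starting at $y$.

For a differentiable objective $g$, the Kuhn–Tucker conditions at $y\in Q$ are that some $u\ge0$ satisfy
$$\nabla g(y)+\sum u_h\nabla f_h(y)=0,\qquad u\cdot F(y)=0.\tag{1}$$
A point $y\in Q$ and a vector $u\ge0$ form a saddle point of the Lagrangian $g+u\cdot F$ exactly when
$$g(z)+u\cdot F(z)\le g(y)\quad\text{for all } z\in\mathbb R^D.\tag{2}$$
Under the constraint qualification, each maximizer of $g$ on $Q$ satisfies (1) for some $u$. It satisfies (2) if also $g$ and the $f_h$ are concave [10, theorems 1 and 3, and section 8].

The qualification holds for affine constraints. It also holds for concave constraints with Lipschitz gradients if $F(\bar y)>0$ for some $\bar y$. Indeed $\nabla f_h(y)\cdot(\bar y-y)>0$ for active $h$, so the arc $y+\theta w+K\theta^2(\bar y-y)$ lies in $Q$ when $K$ is large and $\theta\ge0$ is then taken small.

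One remark will be used repeatedly. Let $\lambda$ be differentiable and $u\ge0$. If $u\cdot F\le\lambda$ everywhere, and $\lambda(y)=0$ at a point $y\in Q$, then $\lambda-u\cdot F$ attains the minimum value $0$ at $y$. Hence
$$f_h(y)=0\ \text{ whenever }u_h>0,\qquad \nabla\lambda(y)=\sum u_h\nabla f_h(y).\tag{3}$$
In particular, (2) implies (1).

DEFINITIONS. *A formulation is* regular *if, for every linear $g$ on $\mathbb R^D$, the points of $Q$ that satisfy* (1) *are exactly the maximizers of $g$. It is a* saddle formulation *if $Q$ is convex and, for every concave differentiable $g$ on $\mathbb R^D$, each maximizer satisfies* (2) *for some $u\ge0$.*

LEMMA 1. *Every saddle formulation is regular. So is every formulation that has a convex constraint set and satisfies the constraint qualification.*

PROOF. In both cases (1) is necessary. Since $Q$ is convex, differentiation along segments shows that $f_h^y\ge0$ on $Q$ for each active $h$. For linear $g$, (1) then gives $g(z)-g(y)=-\sum u_hf_h^y(z)\le0$ on $Q$.

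Let $C$ be the cone of nonnegative functions on $Q$ that are restrictions of affine functions. It contains no line. Choose one nonzero function on each extreme ray of $C$, and call these functions *atoms*. In a direct formulation the atoms can be taken to be the $\ell_i$.

LEMMA 2. *Let the formulation be regular and let $y\in Q$. The tangent functions of the active constraints at $y$ belong to $C$. The atoms vanishing at $y$ are no more numerous than these constraints, and every member of $C$ vanishing at $y$ is a nonnegative combination of those atoms.*

PROOF. Let $C_y$ be the face of $C$ consisting of the functions that vanish at $y$. For active $h$, the objective $-f_h^y$ satisfies (1) at $y$. It is therefore maximized there, and $f_h^y\in C_y$. Conversely, if $\lambda\in C_y$, then $-\lambda$ is maximized at $y$, and (1) gives $\lambda=\sum u_hf_h^y$.

Thus the tangent functions generate $C_y$. A finitely generated cone containing no line is generated by its extreme rays, and each of them contains one of the given generators. Since $C_y$ is a face, its extreme rays are the extreme rays of $C$ that lie in it. This proves lemma 2.

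## 3. Pooling of constraints and the equivalence theorem

Let $\mathcal Z$ be a family of subsets of $\{1,\dots,R\}$. A *design with $m$ pools* for $\mathcal Z$ assigns to each $r$ a nonempty set $H_r\subseteq\{1,\dots,m\}$, the pools containing $r$, so that
$$H_r\not\subseteq\bigcup_{r'\in Z,\ r'\ne r}H_{r'}\qquad\text{whenever } r\in Z\in\mathcal Z.\tag{4}$$
That is, each member of $Z$ lies in a pool containing no other member of $Z$. A design for $\mathcal Z$ also serves for all subsets of members of $\mathcal Z$. Let $t(\mathcal Z)$ be the least number of pools.

When $\mathcal Z$ consists of all sets of one size, these designs are the superimposed codes of group testing [9]. For graphs they are studied in [12]. The following estimate is the usual random one.

LEMMA 3. *If the largest member of $\mathcal Z$ has $s\ge1$ elements, then*
$$s\le t(\mathcal Z)\le1+3s\ln(s|\mathcal Z|).$$

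PROOF. The first inequality follows from (4). For the second, put each index in each of $m$ pools independently with probability $1/s$. A given pool isolates a given $r\in Z$ with probability at least $s^{-1}(1-1/s)^{s-1}>1/(3s)$. So (4) fails somewhere with probability less than $s|\mathcal Z|e^{-m/(3s)}$. An index belonging to no member of $\mathcal Z$ may be put in any pool.

THEOREM 1. *Let $\lambda_1,\dots,\lambda_R$ be differentiable on $\mathbb R^D$, and let $Q$ be the set where all are nonnegative. Suppose that the sets of constraints active at the points of $Q$ have a design with $m$ pools. Then $Q=\{F\ge0\}$ for a mapping $F$ into $\mathbb R^m$, as smooth as the $\lambda_r$, with these properties:*

(a) *If $(y,w)$ is a saddle point of $g+\sum w_r\lambda_r$, for any function $g$, then $(y,u)$ is a saddle point of $g+u\cdot F$, where $u_h=\sum_{r:\,h\in H_r}w_r$.*

(b) *If the $\lambda_r$ satisfy the constraint qualification, so does $F$.*

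PROOF. We seek $F$ such that
$$F\ge0\ \text{ on }Q,\qquad \sum_{h\in H_r}f_h\le\lambda_r\ \text{ everywhere, for each }r.\tag{5}$$
At each point these conditions are convex in the value of $F$. So it is enough to satisfy them near each point $y^0$, and to combine the local solutions by a smooth partition of unity.

If $y^0\notin Q$, take every $f_h$ to be a large negative constant, on a small neighborhood that misses $Q$.

If $y^0\in Q$, choose for each active $r$ a pool $h(r)\in H_r$ containing no other active index. Put $f_{h(r)}=\lambda_r$, and let the remaining components be zero. Then $F\ge0$ on $Q$. For active $r$, the second condition in (5) is an identity. For inactive $r$, it is strict at $y^0$ and hence holds nearby.

By (5), $F\ge0$ exactly on $Q$. With $u$ as in (a), one has $u\cdot F\le\sum w_r\lambda_r$, so (2) passes from $w$ to $u$. Finally, by (3), the gradient of an active $\lambda_r$ is a sum of gradients of active $f_h$. Every direction admitted by the linearization of $F$ is therefore admitted by that of the $\lambda_r$, which gives (b). This completes the proof of theorem 1.

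In the language of prices, each new constraint is a pool of old ones, and its price is the sum of their prices. A program with $R$ constraints, at most $s$ of them active at once, needs at most $1+3s^2\ln R$ prices. To see this, apply lemma 3 to all sets of size $s$, using $s\binom Rs\le R^s$. No claim is made that $F$ is cheap to evaluate.

The next lemma shows that every saddle formulation conceals a design.

LEMMA 4. *In a saddle formulation with $m$ constraints, let $\lambda_1,\dots,\lambda_R$ be distinct atoms, each vanishing somewhere on $Q$. Then the sets $\{r:\lambda_r(y)=0\}$, $y\in Q$, have a design with $m$ pools.*

PROOF. Extend $\lambda_r$ affinely to $\mathbb R^D$. The maximum of $-\lambda_r$ on $Q$ is zero, so (2) gives $u^r\ge0$ with $u^r\cdot F\le\lambda_r$ everywhere. Let $H_r$ be the support of $u^r$.

Suppose $\lambda_r(y)=0$ with $y\in Q$. By (3), the constraints in $H_r$ are active at $y$, and
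$$\lambda_r=\sum_{h\in H_r}u_h^rf_h^y .$$
The terms belong to $C$ by lemmas 1 and 2, and $\lambda_r$ is an atom. Hence, on $Q$, each $f_h^y$ with $h\in H_r$ is a nonnegative multiple of $\lambda_r$, and at least one is a positive multiple. This last $h$ cannot belong to $H_{r'}$ for another atom $\lambda_{r'}$ vanishing at $y$, since $f_h^y$ would then be a multiple of $\lambda_{r'}$ too. Thus (4) holds.

Write $t(P)$ for the least number of pools in a design for the sets $\{i:\ell_i(v)=0\}$, $v\in V$.

THEOREM 2 (Equivalence theorem). *The polytope $P$ has a direct saddle formulation with $m$ constraints if, and only if, $m\ge t(P)$. The constraints can be taken infinitely differentiable and satisfying the constraint qualification.*

PROOF. Necessity is lemma 4 for the atoms $\ell_i$. For sufficiency, apply theorem 1 to the $\ell_i$. They form a saddle formulation, and every active set is contained in the active set of a vertex.

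*Examples.* A coloring in which facets that meet have different colors is a design. So a polygon needs at most three constraints, and a simple polytope of dimension three at most four, by the four color theorem. Every simple polytope has $t(P)\le1+3d^2\ln N$. If every two facets meet, the sets $H_i$ are distinct, and $t(P)\ge\log_2N$. For $d\ge4$ the polars of cyclic polytopes are simple and have this property, for every $N>d$.

## 4. Extension to auxiliary variables

Consider factorizations $S=AB$ with $A$ and $B$ nonnegative and of any inner dimension. For each vertex let
$$Z_v=\{r:B_{rv}=0\}.$$
Taking minima over all these factorizations, define
$$\operatorname{lxc}(P)=\min\ \max_v|Z_v|,\qquad \tau(P)=\min\ t(\{Z_v:v\in V\}).$$
The first may be called the *local extension complexity*. By Yannakakis' theorem, $\operatorname{xc}(P)$ is the least number of rows of $B$. So $1\le\operatorname{lxc}(P)\le\operatorname{xc}(P)\le|V|$.

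THEOREM 3 (Factorization theorem). *Let $s=\operatorname{lxc}(P)$.*

(a) *In a regular formulation, let a point $y_v\in Q$ with $\pi y_v=v$ be chosen for each vertex. Then at least $s$ constraints are active at one of the $y_v$.*

(b) *The least number of constraints in a saddle formulation is $\tau(P)$ or $\tau(P)+1$.*

(c) *Some saddle formulation satisfies the constraint qualification and has at most $2+6s\ln|V|$ constraints.*

PROOF. In a regular formulation, let $\lambda_1,\dots,\lambda_R$ be the atoms that vanish at one or more of the $y_v$, and put $B_{rv}=\lambda_r(y_v)$. Each function $\ell_i\circ\pi$ belongs to $C$ and vanishes at some $y_v$. By lemma 2 it is a nonnegative combination of the $\lambda_r$. So $S=AB$ with $A\ge0$. Again by lemma 2, $|Z_v|$ is at most the number of constraints active at $y_v$. This proves (a). In a saddle formulation, lemma 4 gives a design for the $Z_v$ with $m$ pools, so $m\ge\tau(P)$.

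Conversely, take a factorization and a design for the $Z_v$, and discard any zero rows of $B$. Let $y$ range over the affine space $\{y\in\mathbb R^V:\sum y_v=1\}$, whose nonnegative points form a simplex $\Delta$. Put
$$\pi y=\sum y_vv,\qquad \lambda_r(y)=\sum_vB_{rv}y_v,\qquad\lambda_0(y)=\varepsilon^2-\operatorname{dist}(y,\Delta)^2 .$$
The set $Q$ where all these $\lambda$'s are nonnegative contains $\Delta$. Since $\ell_i(\pi y)=\sum_rA_{ir}\lambda_r(y)$, it projects onto $P$. The constraints are concave, have Lipschitz gradients, and are positive at the barycenter. Hence they satisfy the qualification and form a saddle formulation.

Each point of $\Delta$ has a coordinate $y_v\ge1/|V|$. At that point, $\lambda_r\ge B_{rv}/|V|>0$ for every $r\ge1$ outside $Z_v$. So, for small $\varepsilon>0$, every active set on $Q$ is contained in some $Z_v\cup\{0\}$. Give $\lambda_0$ one new pool of its own and apply theorem 1. This proves (b). Part (c) follows from lemma 3 and $s\le|V|$.

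*Example.* Let $n\ge3$. Choose greedily a set of at least $2^n/n^2$ vertices of the cube $[0,1]^n$, any two differing in at least three coordinates. Let $E$ be any subset of it. For $c\in E$, let $a_c$ be the affine function equal to $\|x-c\|_1-1$ on the cube. Then $a_c+a_{c'}\ge1$ on the cube for $c\ne c'$.

The inequalities $a_c\ge0$ cut off disjoint corners. What remains is the convex hull $P_E$ of the vertices outside $E$ (compare [1]). It is described by the $n+1$ concave constraints
$$x_j(1-x_j)\ge0,\qquad 1-\sum_{c\in E}\max\{0,\,1-2a_c(x)\}^2\ge0,$$
because on the cube at most one term of the sum is nonzero. The constraints are positive at the center, so this is a direct saddle formulation.

On the other hand, among $K\ge2$ distinct 0/1 polytopes of positive dimension in $\mathbb R^n$, one has $\operatorname{xc}^2\ge(\log_2K)/(32n^2)$. This is [3, theorem 1 and the proof of corollary 8], which develops the counting argument of [13]. Hence $\operatorname{xc}(P_E)\ge2^{n/2}/(6n^2)$ for some $E$. A lower bound for linear programs therefore does not by itself give one for regular programs.

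## 5. Matching and traveling salesman problems

Let $n\ge6$ be even, and let $P_n$ be the convex hull of the perfect matchings of the complete graph on $n$ nodes. For a set $U$ of an odd number of nodes, put
$$\ell_U(x)=\sum_{e\text{ leaving }U}x_e-1 .$$
Edmonds [4] proved that $x_e\ge0$ and $\ell_U\ge0$ describe $P_n$ within its affine hull. Rothvoss [14] proved that $\operatorname{xc}(P_n)=2^{\Omega(n)}$.

The plan is to show that, if every column of $B$ has few zeros, then a few rows of $B$ account for half of the odd sets of a given kind. Symmetry then supplies the rest. Say that a matching *respects* a set of nodes if none of its edges leaves the set.

LEMMA 5. *Let $\mathcal W$ be the family of all subsets of size $2j$ of a set of $2k$ nodes, and let $\mathcal A\subseteq\mathcal W$ have $\alpha|\mathcal W|$ members. A uniformly random perfect matching of the $2k$ nodes respects some member of $\mathcal A$ with probability at least $\sqrt\alpha\,(k+1)^{-3/2}$.*

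PROOF. Assume $\alpha>0$. Each matching respects $\binom kj$ members of $\mathcal W$. So a given member is respected with probability $p=\binom kj/|\mathcal W|$. By the log-concavity of binomial coefficients,
$$|\mathcal W|=\sum_i\binom ki\binom k{2j-i}\le(k+1)\binom kj^2 ,$$
and therefore
$$p^2|\mathcal W|\ge\frac1{k+1}.\tag{6}$$

Let $p(W,W')$ be the probability that both $W$ and $W'$ are respected. It is zero unless $|W\setminus W'|$ is an even number $2i$. The number of ordered pairs with a given $i$, and the number of these that a given matching respects, are respectively
$$N_i=\frac{(2k)!}{(2j-2i)!\,(2i)!^2\,(2k-2j-2i)!},\qquad n_i=\frac{k!}{(j-i)!\,i!^2\,(k-j-i)!}.$$
By symmetry, $p(W,W')=n_i/N_i$ for each such pair. Also $n_i^2\le N_i$, since one way of dividing $2k$ nodes into the four classes is to divide two fixed halves separately. Hence
$$\sum_{W,W'}p(W,W')^2=\sum_i n_i^2/N_i\le k+1 .$$
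By symmetry again, for each $W$,
$$\sum_{W'}p(W,W')^2\le\frac{k+1}{|\mathcal W|}.\tag{7}$$

Let $X$ count the members of $\mathcal A$ that are respected. Then $\mathbb EX=|\mathcal A|p$. Applying the Cauchy–Schwarz inequality and (7) for each $W\in\mathcal A$,
$$\mathbb EX^2=\sum_{W\in\mathcal A}\sum_{W'\in\mathcal A}p(W,W')\le|\mathcal A|^{3/2}\sqrt{\frac{k+1}{|\mathcal W|}} .$$
Consequently
$$\Pr(X>0)\ge\frac{(\mathbb EX)^2}{\mathbb EX^2}\ge\frac{\sqrt\alpha\;p^2|\mathcal W|}{\sqrt{k+1}},$$
and (6) finishes the proof.

THEOREM 4. *For even $n\ge6$,*
$$\operatorname{xc}(P_n)\le n^6\operatorname{lxc}(P_n)^2 .$$
*Hence every regular formulation of $P_n$ has a point at which at least $n^{-3}\sqrt{\operatorname{xc}(P_n)}=2^{\Omega(n)}$ constraints are active.*

PROOF. Let $S=AB$ with $|Z_M|\le s=\operatorname{lxc}(P_n)$ for each perfect matching $M$. Regard $\ell_U$ as the vector of its values at the matchings. It is a nonnegative combination of rows of $S$, and so of rows of $B$. Fix one such expression, and let $R_U$ be the set of rows of $B$ with positive coefficients in it. Since $B\ge0$,
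$$\ell_U(M)=0\quad\text{implies}\quad R_U\subseteq Z_M.\tag{8}$$

Fix distinct nodes $a,b$, put $k=n/2-1$, and fix $j$ with $0\le j\le k$. Let $\mathcal W$ consist of the subsets of size $2j$ of the other $2k$ nodes. For each row $r$, let $\alpha_r$ be the fraction of the sets $W\in\mathcal W$ with $r\in R_{W\cup\{a\}}$.

Form $M$ from the edge $ab$ and a random perfect matching of the other nodes. If the latter respects $W$, then $ab$ is the only edge of $M$ leaving $W\cup\{a\}$. So (8) and lemma 5 give
$$\Pr(r\in Z_M)\ge\sqrt{\alpha_r}\,(k+1)^{-3/2}.$$
Summing over $r$ and using $|Z_M|\le s$, one obtains
$$\sum_r\sqrt{\alpha_r}\le L,\qquad\text{where } L=s\,(n/2)^{3/2}.\tag{9}$$

Call $r$ *frequent* if $\sqrt{\alpha_r}\ge1/(2L)$. By (9), at most $2L^2$ rows are frequent, while over the remaining rows
$$\sum\alpha_r\le\frac1{2L}\sum\sqrt{\alpha_r}\le\frac12 .$$
Thus, for at least half of the sets $W\in\mathcal W$, the vector $\ell_{W\cup\{a\}}$ is a nonnegative combination of frequent rows alone. Call these sets *good*.

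A random permutation of the $2k$ nodes carries some good set to a given $W$ with probability at least $1/2$. Since $|\mathcal W|<2^n$, there are $n$ permutations whose images of the good sets cover $\mathcal W$. For a permutation $\rho$ one has $\ell_{\rho U}(M)=\ell_U(\rho^{-1}M)$. Permuting the entries of the frequent rows accordingly gives at most $2nL^2$ nonnegative vectors. Every $\ell_{W\cup\{a\}}$ with $W\in\mathcal W$ is a nonnegative combination of them.

An odd set and its complement give the same function. So, with $a$ fixed, every $\ell_U$ is obtained from one of the $n-1$ choices of $b$ and the $n/2$ choices of $j$. Adjoin the $\binom n2$ vectors of values of the coordinates $x_e$. By Edmonds' theorem, every row of $S$ is now a nonnegative combination of at most
$$(n-1)\cdot\frac n2\cdot2n\cdot s^2\Big(\frac n2\Big)^3+\binom n2\le n^6s^2$$
nonnegative vectors. Yannakakis' theorem gives the stated inequality, and theorem 3(a) gives its consequence. This completes the proof of theorem 4.

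If $Q$ is a polytope projecting onto $P_n$, its facet inequalities form a regular formulation, and the points $y_v$ in theorem 3(a) can be chosen among its vertices. So some vertex of $Q$ lies on $2^{\Omega(n)}$ facets. In particular, a simple polytope projecting onto $P_n$ has exponential dimension.

THEOREM 5. *Every regular formulation of the traveling salesman polytope on $n$ nodes has a point at which $2^{\Omega(n)}$ constraints are active.*

PROOF. This polytope has a face that projects onto a perfect matching polytope on $\Omega(n)$ nodes ([17]; see [14, corollary 2]). By theorems 3 and 4, it suffices to show that $\operatorname{lxc}(P')\le\operatorname{lxc}(P)$ when $P'$ is an affine image, of positive dimension, of a face $G$ of $P$.

Pull a facet function of $P'$ back to $P$. Add a large multiple of an affine function that is nonnegative on $P$ and vanishes there exactly on $G$. The sum is nonnegative on $P$. Its values at the vertices are therefore a nonnegative combination of rows of $B$, for any factorization $S=AB$. Retain one column of $B$ for each vertex of $P'$, belonging to a vertex of $G$ above it. This factors the slack matrix of $P'$ and creates no new zeros in any column.

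## 6. Concave constraints

When the constraints are concave, and the facets are sufficiently interlocked, the nonlinear program is no shorter than a linear one. Here multipliers are needed only for objectives in the original variables.

THEOREM 6. *Suppose that every two facets of $P$ meet. Take a formulation with $m$ concave constraints in which each objective $-\ell_i\circ\pi$ satisfies* (1) *at some maximizer. Then $m\ge\operatorname{xc}(P)$. This applies to $P_n$ for every even $n\ge6$.*

PROOF. By concavity, (1) implies (2). So there are vectors $u^i\ge0$ with $u^i\cdot F\le\ell_i\circ\pi$ everywhere. Let $H_i$ be the support of $u^i$, and let $Q_i$ be the convex set of points of $Q$ above the $i$-th facet. By (3), each $f_h$ with $h\in H_i$ vanishes on $Q_i$, and
$$\ell_i\circ\pi=\sum_{h\in H_i}u^i_hf_h^y\qquad\text{for each }y\in Q_i .$$

Let $h\in H_i$ and $y,z\in Q_i$. Since $f_h$ vanishes on the segment from $y$ to $z$, one has $f_h^y(z)=0$. The function $f_h^y-f_h$ is nonnegative by concavity, and it vanishes at $z$. Its gradient there is zero, so $f_h^z=f_h^y$.

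Any two of the $Q_i$ meet. Hence, for each $h$ that is used, one and the same tangent function $\bar f_h\ge f_h$ serves for all $i$ with $h\in H_i$. Choosing $y_v\in Q$ above each vertex, one has
$$\ell_i(v)=\sum_hu_h^i\bar f_h(y_v),$$
a nonnegative factorization with inner dimension at most $m$. So $m\ge\operatorname{xc}(P)$.

For $P_n$, it remains to find a matching at which any two given functions vanish, among the $x_e$ and the $\ell_U$ with $3\le|U|\le n-3$.

For $\ell_U$ and $\ell_{U'}$, replace $U'$ by its complement if necessary to make $|U\cap U'|$ odd. Of the four parts determined by $U$ and $U'$, the intersection and the complement of the union are then odd, and the other two are even. Join the odd parts by one edge, and match all remaining nodes within their parts.

For $\ell_U$ and $x_e$, suppose that every matching with $\ell_U=0$ contained $e$. Each would then contain all images of $e$ under the permutations preserving $U$. This is impossible, because two of those images share a node.

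For $x_e$ and $x_{e'}$, use one of $n-1$ disjoint perfect matchings. This proves theorem 6.

## 7. Weaker requirements on the multipliers

Theorem 4 fails if either half of regularity is omitted. It also fails if multipliers are required only for objectives in the original variables.

*Case 1: conditions* (1) *not necessary.* The single concave constraint $-\operatorname{dist}(x,P)^2\ge0$ describes $P$. Its gradient vanishes on $P$, so for linear $g$ conditions (1) are sufficient but not necessary.

*Case 2: conditions* (1) *not sufficient.* Take a variable $z_v$ for each vertex, and impose
$$x=\sum z_v^2\,v,\qquad\sum z_v^2=1 .$$
These $d+1$ equations have independent gradients on their solution set. Written as $2d+2$ inequalities, they give a formulation of $P$ that satisfies the constraint qualification.

*Case 3: objectives depending only on $\pi y$.* Here the matching polytope has a small formulation with a convex constraint set. By theorem 6 its constraints cannot all be concave. The use of the single edge leaving a tight odd set is borrowed from [15] and [16].

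THEOREM 7. *The polytope $P_n$ has a formulation with a convex constraint set and at most $n^4$ constraints, in which every maximizer of $g\circ\pi$ satisfies* (2) *for some $u\ge0$, for every concave differentiable $g$.*

PROOF. Let $h$ range over quadruples $(a,b,p,q)$ of nodes with $a\ne b$ and $p\ne q$. For odd $U$, let $H_U$ consist of those with $a,p\in U$ and $b,q\notin U$.

For matchings $M,M'$ define a vector $\sigma^{MM'}\ge0$ as follows. Its component is $0$ unless $ab\in M$ and $pq\in M'$. In that case, delete the $M$-edge $ab$ from its cycle in the multigraph $M+M'$, leaving a path from $a$ to $b$. The component is $2$ if this path traverses the $M'$-edge $pq$ from $q$ to $p$. It is $0$ if the path traverses that edge from $p$ to $q$, and $1$ if the path omits it.

Suppose $\ell_U(M)=0$. Just one edge $ab$ of $M$ leaves $U$, where $a\in U$. The corresponding path crosses the boundary of $U$ only along edges of $M'$, and it leaves $U$ once more often than it enters. Hence
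$$\sum_{h\in H_U}\sigma_h^{MM'}=\ell_U(M')\qquad\text{whenever }\ell_U(M)=0.\tag{10}$$

Take $y$, $\Delta$ and $\pi$ as in the second half of the proof of theorem 3. We construct $F$ with
$$F\ge0\ \text{ on }\Delta,\qquad\sum_{h\in H_U}f_h\le\ell_U\circ\pi\ \text{ everywhere, for each odd }U.\tag{11}$$
As in theorem 1, local solutions suffice, and off $\Delta$ large negative constants will do. Near $y^0\in\Delta$, let $T$ be the support of $y^0$, choose $M\in T$, and put
$$F(y)=\sum_{M'\notin T}y_{M'}\,\sigma^{MM'}.$$
This is nonnegative on $\Delta$ and zero at $y^0$. If $\ell_U(\pi y^0)>0$, the second condition in (11) holds near $y^0$. Otherwise $\ell_U$ vanishes on $T$, and (10) makes that condition an identity.

Adjoin the constraints $(\pi y)_e\ge0$ and $-\operatorname{dist}(y,\Delta)^2\ge0$. The constraint set is then $\Delta$, and the number of constraints is $n^2(n-1)^2+\binom n2+1\le n^4$.

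For concave differentiable $g$, Edmonds' linear description has saddle multipliers $w_U,w_e$ at any maximizer. Keep the $w_e$, give the distance constraint multiplier zero, and put $u_h=\sum_{U:\,h\in H_U}w_U$. Then (11) gives (2). This completes the proof of theorem 7.
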